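# Consistency of Decision-Driven Regularization

Claude

*Autonomous unpublished manuscript*

### A Short Proof and a Necessary Correction

Decision-driven regularization fits a predictive model by adding to its loss a function of the optimal cost of a later decision. The main theorem of Loke, Tang and Xiao asserts that the fitted weights converge in probability. We show that the statement as printed is valid exactly when the weights range over an affine space, such as $\mathbb R^p$, and prove that case in three lines. For every other convex weight set it is false. We then prove a corrected theorem for all convex weight sets, using one variance bound and one convex set that must avoid a finite grid. The proof needs no Taylor expansion, uniform convergence or argmin theorem. Counterexamples show that none of the corrections can be omitted.

*Key words:* joint prediction and optimization, regularization, consistency, convexity

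## 1. Introduction

A firm that forecasts customer churn usually does so in order to allocate a retention budget. It is then natural to let the allocation problem influence the forecast. The decision-driven regularization (DDR) of Loke, Tang and Xiao, hereafter LTX, does this through a penalty on the learning problem. Their Theorem 1 states that the resulting weights are *consistent*, by which they mean convergent in probability, though not necessarily to the true weights.

The difficulty is that the penalty is not a sample average. It is the value of an optimization problem that couples the data points and grows in dimension with the sample. This paper gives a short way to handle it.

All references to LTX concern the manuscript listed below. We have not examined the full text of the later journal version (doi:10.1287/ijoc.2024.0930) and make no claim about it.

### 1.1. Frameworks for Proving Consistency

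The standard argument for convex objectives has two stages. A *convexity lemma* upgrades pointwise convergence to uniform convergence on compact sets (Rockafellar 1970, Theorem 10.8; Andersen and Gill 1982; Pollard 1991). An *argmin lemma* then locates the minimizers. The simplest account known to us is Hjort and Pollard (1993), and Brunel (2025) takes the same route under constraints. LTX, following Knight and Fu (2000), quote both lemmas. They approach pointwise convergence through a second-order expansion in the noise, followed by an exchange of the limit with the infimum over decisions.

Our argument also has classical ingredients. Testing a convex function on a finite grid is the idea behind Pollard's proof of the convexity lemma, and confining minimizers by convexity is the idea of Hjort and Pollard. We apply the grid directly to one sublevel set, which makes both lemmas unnecessary. The variance bound is the usual martingale version of the bound of Efron and Stein (1981). Its combination with subadditivity is standard for random optimization problems (Steele 1997). Earlier laws of large numbers for allocation problems include Artstein and Hart (1981) and Meanti et al. (1990).

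### 1.2. Contributions of this Paper

1. We prove the printed theorem on every weight set where it is valid, and refute it on all others (Proposition 1). A proof in its full printed generality is therefore impossible.
2. We prove a corrected theorem from first principles in two steps (Theorem 1). It changes two hypotheses and adds an identification condition. It drops all differentiability assumptions, convexity in the decisions, and the requirement that the errors be centred and identically distributed.
3. We derive the corrected hypotheses from simple conditions on the model, which cover least squares under joint budget and integrality constraints (Section 2.3).

### Organization of Paper

Section 2 gives the model and results, Section 3 the counterexamples, and Section 4 the conclusion. The proofs are in Appendix A.

## 2. Decision-Driven Regularization

A dataset of size $N$ has features $X^N=(x_1,\dots,x_N)$ and outcomes $\tilde z_n=f(x_n;\check w)+\epsilon_n$, with the errors independent of the features. The weights range over a nonempty convex set $\mathcal W\subseteq\mathbb R^p$, and the loss $L^N:\mathcal W\to\mathbb R$ is convex. Decisions range over a nonempty, nonrandom set $\mathcal Y_N\subseteq\mathbb R^N$ and cost $C(y;z)=\frac1N\sum_n c(y_n;z_n)$.

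### 2.1. The Regularized Objective

Fix $\lambda\ge0$, $\mu\in[0,1]$ and a convex non-increasing $r:\mathbb R\to\mathbb R$.

**Definition 1.** The *valuation function* and the *DDR objective* are

$$
v^N(w)=\inf_{y\in\mathcal Y_N}\frac1N\sum_{n=1}^N\Big[\mu\,c(y_n;\tilde z_n)+(1-\mu)\,c\big(y_n;f(x_n;w)\big)\Big],\tag{1}
$$

$$
\Lambda^N(w)=\tfrac1N L^N(w)+\lambda\,r\big(v^N(w)\big).\tag{2}
$$

The *DDR weights* $w^N$ are any measurable minimizer of $\Lambda^N$ over $\mathcal W$.

As in LTX, the existence of $w^N$ and the measurability of (1) and (2) in the data are part of the model.

### 2.2. Properties of DDR

**The printed statement**

Theorem 1 of LTX asserts that $w^N$ converges in probability, for $\mu\in[0,1)$, under six conditions:

- (i) The weights converge in probability when $\lambda=0$.
- (ii) The errors are i.i.d. with mean zero.
- (iii) $r$ has a bounded continuous derivative.
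- (iv) $c$ is convex in $y$, and $c(y;f(x;w))$ is concave in $w$.
- (v) The cost and its first two derivatives in $z$ are bounded over all feasible decisions and outcomes.
- (vi) The estimated cost $C(y;f(X^N;w))$ converges in probability.

**Proposition 1 (Scope of the Printed Statement).** *If $\mathcal W$ is an affine space, then (i)–(vi) imply that $w^N$ converges in probability. For every other convex $\mathcal W$, there is a model satisfying (i)–(vi) in which $w^N$ does not converge in probability.*

The affine case holds for a degenerate reason: (iv) and (v) force the regularizer to be constant in $w$. The next theorem covers regularizers that do move the weights.

**Consistency**

**Theorem 1 (Consistency).** *Suppose that:*

- *(A) The errors are independent, $c(y;f(x;w))$ is concave in $w$, and $|c|\le B$ for a constant $B$, over all feasible decisions and all observed or predicted outcomes.*
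- *(B) For each $w$, $L^N(w)/N$ converges in probability to a number $\ell(w)$.*
- *(C) For each $w$, $\mathbb E[v^N(w)\mid X^N]$ converges in probability to a number $v(w)$.*

*Let $\Lambda=\ell+\lambda\,r\circ v$ and $M_a=\{w\in\mathcal W:\Lambda(w)\le a\}$. Whenever $a>\inf\Lambda$ and $M_a$ is bounded,*

$$
\operatorname{dist}(w^N,M_a)\to0\quad\text{in probability}.\tag{3}
$$

*In particular, $w^N$ converges in probability provided that:*

- *(D) Every minimizing sequence of $\Lambda$ converges.*

Condition (A) is a part of (ii), (iv) and (v). We read the bounds in (v) per data point, as LTX do in their Lemma 3.

Condition (B) replaces (i), and is the form in which the proof of LTX uses it.

Condition (C) replaces (vi). It too concerns a function of the features alone, but is imposed after optimizing the decisions. By (4) below, it is equivalent to pointwise convergence of the valuation function to $v$. LTX aim to deduce that convergence from (i)–(vi). Illustration 2 shows that this cannot be done, and Proposition 2 supplies assumptions under which it can.

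Condition (D) is the usual requirement that the limiting problem identify a single point. It does not follow from (i), as Illustration 1 shows.

### 2.3. Special Cases

**Proposition 2 (Joint Decisions).** *Suppose that (A) holds and the pairs $(x_n,\epsilon_n)$ are i.i.d., with a law that does not depend on $N$. If*

$$\mathcal Y_k\times\mathcal Y_N\subseteq\mathcal Y_{k+N}\quad\text{for all }k,N,$$

*or if the reverse inclusion holds for all $k,N$, then (C) holds.*

The displayed inclusion says that feasible plans for two groups can be pooled. It holds for budget sets $\mathcal Y_N=\{y\in Q^N:\sum_n g(y_n)\le Nb\}$, where $g$ and $b$ may be vector-valued and $Q$ may be discrete. The reverse inclusion holds when all data points share one decision.

**Proposition 3 (Strictly Convex Loss).** *Suppose that (A)–(C) hold, $\mathcal W$ is closed, and $\ell$ is continuous and strictly convex with bounded sublevel sets. Then (D) holds.*

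For example, consider linear least squares on a closed $\mathcal W$. Let the data be i.i.d., with centred errors of finite variance and with $\Sigma=\mathbb E[xx^\top]$ finite and positive definite. The law of large numbers gives (B), with

$$\ell(w)=\operatorname{Var}(\epsilon)+(w-\check w)^\top\Sigma(w-\check w).$$

Under (A) and any budget set as above, DDR is therefore consistent for all $\lambda\ge0$ and $\mu\in[0,1]$. No convergence hypothesis remains to be checked.

## 3. Illustrations

In both illustrations, $p=1$, $x_n=1$, $f(x;w)=w$, $\check w=0$ and $c(y;z)=yz$. The datasets are the initial segments of one i.i.d. sequence.

**Illustration 1 (Regularization can create ties).** Let $\mathcal W=[-2,2]$ and $\mathcal Y_N=\{(1,\dots,1)\}$. Let the errors equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take $L^N(w)=\sum_n|\tilde z_n-w|$, $r(v)=-v$, $\mu=0$ and $\lambda=\frac12$.

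The sample median equals $0$ with probability tending to one, which gives (i). Conditions (ii)–(vi) and (A)–(C) are immediate. The objective is

$$\Lambda^N(w)=\frac1N\sum_n|\epsilon_n-w|-\frac w2,$$

whose minimizers are sample upper quartiles (cf. Koenker and Bassett 1978).

Let $q_N$ be the fraction of errors equal to $1$. The slope of $\Lambda^N$ on $(0,1)$ is $\frac12-2q_N$. Thus $w^N\le0$ if $q_N<\frac14$, and $w^N\ge1$ if $q_N>\frac14$. After standardization, $(q_N,q_{2N})$ tends in law to a centred normal pair with correlation $1/\sqrt2$. Hence $\mathbb P(q_N<\frac14<q_{2N})$ has a positive limit. On this event $|w^{2N}-w^N|\ge1$, so $w^N$ has no limit in probability, even a random one. Condition (D) therefore cannot be omitted.

**Illustration 2 (Decisions can exploit the noise).** Let $\mathcal W=[-1,1]$, let the errors equal $\pm1$ with equal probability, and take $L^N(w)=\sum_n(\tilde z_n-w)^2$. Set $\lambda=1$, $\mu=\frac12$ and $r(v)=(1-v)^2$ on $[-1,1]$, extended by its tangent lines. Let

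$$
\mathcal Y_N=\begin{cases}\{(1,\dots,1)\},&N\text{ odd},\\ \{y\in[0,2]^N:\sum_n y_n=N\},&N\text{ even}.\end{cases}
$$

Conditions (i)–(v), (A) and (B) hold. The estimated cost equals $w$ for every $N$ and every feasible $y$, so (vi) holds even uniformly.

Write $\bar\epsilon$ for the mean error and $m_N=\min_{y\in\mathcal Y_N}\frac1N\sum_n y_n\epsilon_n$. For odd $N$, $m_N=\bar\epsilon\to0$. For even $N$, the optimum puts weight $2$ on the smaller half of the errors, so $m_N=-1+2\max\{\bar\epsilon,0\}\to-1$. Now

$$\Lambda^N(w)=1-2\bar\epsilon w+w^2+\Big(1-\frac{w+m_N}2\Big)^2$$

is minimized at $(2+4\bar\epsilon-m_N)/5$, truncated to $\mathcal W$. Thus $w^N\to\frac25$ along odd $N$ and $w^N\to\frac35$ along even $N$. So (vi) cannot stand in for (C), even for a strongly convex objective.

This also locates a gap in the argument of LTX, at their display (20). For any nonrandom sequence of feasible decisions, the empirical cost tends to $0$. Its minimum over decisions nevertheless tends to $-1$ along even $N$.

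Finally, keep $\mathcal Y_N=\{(1,\dots,1)\}$ for all $N$, and instead double the loss for even $N$. Then (i)–(vi), (A) and (C) hold, but the odd and even limits are $\frac25$ and $\frac29$. So (i) cannot stand in for (B).

## 4. Conclusion

Once correctly stated, the consistency of DDR rests on two facts. One observation has little influence on the optimal cost, however the decisions are coupled. A convex set that contains a fixed simplex cannot extend far without meeting a fine grid. Neither fact requires smoothness or uniform approximation.

## References

Andersen, P.K., R.D. Gill. 1982. Cox's regression model for counting processes: A large sample study. *Annals of Statistics* **10**(4) 1100–1120.

Artstein, Z., S. Hart. 1981. Law of large numbers for random sets and allocation processes. *Mathematics of Operations Research* **6**(4) 485–492.

Brunel, V.-E. 2025. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

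Efron, B., C. Stein. 1981. The jackknife estimate of variance. *Annals of Statistics* **9**(3) 586–596.

Hjort, N.L., D. Pollard. 1993. Asymptotics for minimisers of convex processes. Research report, available as arXiv:1107.3806.

Knight, K., W. Fu. 2000. Asymptotics for lasso-type estimators. *Annals of Statistics* **28**(5) 1356–1378.

Koenker, R., G. Bassett. 1978. Regression quantiles. *Econometrica* **46**(1) 33–50.

Loke, G.G., Q. Tang, Y. Xiao. Decision-driven regularization: Harmonizing the predictive and prescriptive. Manuscript.

Meanti, M., A.H.G. Rinnooy Kan, L. Stougie, C. Vercellis. 1990. A probabilistic analysis of the multiknapsack value function. *Mathematical Programming* **46** 237–247.

Pollard, D. 1991. Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**(2) 186–199.

Rockafellar, R.T. 1970. *Convex Analysis*. Princeton University Press.

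Steele, J.M. 1997. *Probability Theory and Combinatorial Optimization*. SIAM.

## Appendix

## A. Omitted Proofs

Throughout, $v^N$ is concave, being an infimum of concave functions. Since $r$ is convex and non-increasing, $\Lambda^N$ is convex.

### A.1. Proof of Proposition 1

Let $\mathcal W$ be affine. By (iv) and (v), $v^N$ is concave and bounded on every line in $\mathcal W$, hence constant. So $\Lambda^N$ and $L^N$ have the same minimizers, and (i) is the conclusion.

Otherwise $\mathcal W$ is a proper convex subset of its affine hull, and so lies in a half-space of that hull. Choose affine coordinates on the hull, centred at a relative interior point of $\mathcal W$, in which $w_1$ is bounded below on $\mathcal W$. Scale them so that $(\pm2,0,\dots,0)\in\mathcal W$. Use Illustration 1 with

$$f(x;w)=\min\{w_1,2\},\qquad L^N(w)=\sum_n|\tilde z_n-w_1|+N\sum_{j\ge2}w_j^2 .$$

Here $f$ is bounded and concave on $\mathcal W$, so (ii)–(vi) hold. For both $\lambda=0$ and $\lambda=\frac12$, the minimizers are those of Illustration 1, padded with zeros. Hence (i) holds and convergence fails. □

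### A.2. Proof of Theorem 1

*Step 1: Convergence at one point.* Fix $w$ and put $V=v^N(w)$. For every $y$, changing one data point changes the average in (1) by at most $2B/N$. It therefore changes $V$ by at most $2B/N$. By independence, the martingale increment

$$D_n=\mathbb E[V\mid X^N,\epsilon_1,\dots,\epsilon_n]-\mathbb E[V\mid X^N,\epsilon_1,\dots,\epsilon_{n-1}]$$

is an average of such changes, so $|D_n|\le2B/N$. The increments are orthogonal, and thus

$$\mathbb E\big(V-\mathbb E[V\mid X^N]\big)^2=\sum_n\mathbb E D_n^2\le\frac{4B^2}N.\tag{4}$$

By (B), (C) and the continuity of $r$, we get $v^N(w)\to v(w)$ and $\Lambda^N(w)\to\Lambda(w)$ in probability. In particular, $v$ is concave and $\Lambda$ is convex.

*Step 2: Finitely many points confine the minimizer.* Work in the affine hull of $\mathcal W$, the case of a single point being trivial. Fix $\delta>0$, and put

$$d(w)=\operatorname{dist}(w,M_a),\qquad\theta=\frac{\delta}{2\delta+\operatorname{diam}M_a}.$$

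Take a full-dimensional simplex in $\mathcal W$ and shrink it towards a point where $\Lambda<a$. By convexity, this yields a full-dimensional simplex $T\subseteq M_a$ with $\Lambda<a$ at its vertices.

Take a cubic grid fine enough to meet every translate of $\theta T$. Let $S$ be the set of grid points $w\in\mathcal W$ with $\delta\le d(w)\le3\delta$. Then $S$ is finite, and $\Lambda>a$ on $S$.

By Step 1, with probability tending to one, $\Lambda^N<a$ at the vertices of $T$ and $\Lambda^N>a$ on $S$. On this event the convex set

$$K=\{w\in\mathcal W:\Lambda^N(w)<a\}$$

contains $T$, contains the minimizer $w^N$, and misses $S$.

Suppose that $d(w^N)\ge2\delta$ on this event. A segment from $T$ to $w^N$ then contains a point $u\in K$ with $d(u)=2\delta$. The set $(1-\theta)u+\theta T$ lies in $K$. Being a translate of $\theta T$, it contains a grid point $s$. Since

$$\|s-u\|\le\theta\,(2\delta+\operatorname{diam}M_a)=\delta,$$

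we have $\delta\le d(s)\le3\delta$. So $s\in K\cap S$, a contradiction. This proves (3).

Under (D), all minimizing sequences have the same limit $w^*$, since any two can be interlaced. Every ball about $w^*$ then contains some $M_a$ with $a>\inf\Lambda$, for otherwise a minimizing sequence would stay outside the ball. Hence (3) gives $w^N\to w^*$ in probability. □

**Remark 1.** The bound on $c$ serves only to make $v^N$ finite and integrable and to obtain (4). Suppose instead that $v^N$ is finite and integrable, $c$ is $\kappa$-Lipschitz in $z$, and the errors are i.i.d. with finite variance. Replacing $\epsilon_n$ by an independent copy gives $\mathbb ED_n^2\le2\kappa^2\operatorname{Var}(\epsilon)/N^2$, and the rest of the proof is unchanged. This admits bilinear costs with a linear predictor on $\mathcal W=\mathbb R^p$, which (v) excludes.

### A.3. Proof of Proposition 2

Fix $w$ and let $s_N=N\,\mathbb E v^N(w)$, so that $|s_N|\le BN$. The infimum of the total cost over $\mathcal Y_k\times\mathcal Y_N$ splits into two problems, on datasets of sizes $k$ and $N$. The first inclusion therefore gives $s_{k+N}\le s_k+s_N$, and the second gives the reverse inequality.

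Fekete's lemma states that $s_N/N\to\inf_k s_k/k$ for every subadditive sequence (see Steele 1997, Chapter 1). Applied to $s_N$ or $-s_N$, it shows that $\mathbb E v^N(w)$ has a finite limit $v(w)$.

Revealing the independent pairs $(x_n,\epsilon_n)$ one at a time, as in (4), gives $\operatorname{Var}v^N(w)\le4B^2/N$. Hence $v^N(w)\to v(w)$ in $L^2$. By Jensen's inequality, the same holds for $\mathbb E[v^N(w)\mid X^N]$. □

### A.4. Proof of Proposition 3

The function $\lambda\,r\circ v$ is bounded and convex. Boundedness shows that $\inf\Lambda$ is finite and that every minimizing sequence $(u_j)$ of $\Lambda$ is bounded. Convexity gives

$$
\frac{\ell(u_j)+\ell(u_k)}2-\ell\Big(\frac{u_j+u_k}2\Big)\le\frac{\Lambda(u_j)+\Lambda(u_k)}2-\inf\Lambda\longrightarrow0\qquad(j,k\to\infty).
$$

Since $\ell$ is continuous and strictly convex on the closed set $\mathcal W$, the sequence cannot have two distinct limit points. It therefore converges. □
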